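# The Quantum Adjoint Method with Depth-Independent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint method differentiates a classical neural ODE of depth $T$ in time $O(T)$, with a working memory that does not grow with $T$. We determine what remains of this guarantee for quantum neural ODEs. The known adjoint circuit has small memory, but needs evolution time of order $T^2$ to resolve the gradient in time. Known methods with evolution time $T^{3/2}$ need a number of qubits polynomial in $T$. We give a computationally efficient algorithm that estimates the whole time-resolved gradient of an $n$-qubit model, to constant accuracy, with $\widetilde O(n)$ qubits and evolution time $\widetilde O(nT^{3/2})$. We also prove that the exponent is optimal. For black-box dynamics, every protocol with $S\le T^{1/3}$ qubits needs evolution time $\Omega(T^{3/2}/(\sqrt S\log T))$, even with unlimited classical memory and computation, and with controlled and time-reversed evolution. The restriction on memory is essential, since polynomially many additional qubits give a polynomial speed-up. The algorithm also performs shadow tomography of $M$ observables in time nearly linear in $M$, from a number of copies polylogarithmic in $M$.

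## I. Introduction

Cao, Jin and Liu [1] recently introduced quantum neural ordinary differential equations (QNODEs), in which a state evolves according to

$$
\partial_t\rho=-i[H(t,\theta),\rho],\qquad H(t,\theta)=H_0(t)+\sum_{k=1}^K f_k(t,\theta)H_k,\qquad 0\le t\le T, \tag{1}
$$

and $\theta$ is trained against a terminal loss. One of their motivations is the classical adjoint method [2]. For reversible dynamics, this method finds the sensitivity of the loss to the controls at all times from one forward and one backward pass, without storing the trajectory.

The quantum adjoint circuit of [1] keeps the second property: it uses $2n+1$ qubits at every depth. However, each run ends with a destructive measurement at one time. When the controls can be varied independently in each unit interval, as in a quantum ResNet or a layered circuit, it takes order $T$ runs and hence evolution time $T^2$. We ask how fast a quantum adjoint method can be if its memory is to remain independent of depth, up to logarithmic factors.

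The answer is $T^{3/2}$. Our results are compared with earlier methods in Table I.

- **(Algorithm):** The time-resolved gradient can be estimated uniformly in evolution time $\widetilde O(T^{3/2})$, with a quantum memory only polylogarithmically larger than that of a forward pass.
- **(Optimality):** No protocol with such a memory improves the exponent for black-box dynamics. The bound is unconditional and charges only for qubits. Standard quantum time–space lower bounds, such as [21], also charge for classical memory.
- **(Memory is a resource):** The exponent can be lowered if and only if the quantum memory grows polynomially with depth.

**Table I.** Dependence on depth at constant accuracy, omitting factors polynomial in $n$ and $\log T$.

| Method | Qubits | Evolution time |
|---|---|---|
| Adjoint circuit [1], or parameter shift | $1$ | $T^2$ |
| Coherent gradient estimation [4, 5] | $T$ | $T^{3/2}$ |
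| Weak measurements [6], applied in time order | $T^{1/2}$ | $T^{3/2}$ |
| **Theorem 3(i)** | $1$ | $T^{3/2}$ |
| **Theorem 3(ii)** | $S\le T^{2/3}$ | $T^{3/2}S^{-1/4}$ |
| **Theorem 7** (lower bound) | $S\le T^{1/3}$ | at least $T^{3/2}S^{-1/2}$ |

Abbas et al. [3] connected quantum backpropagation with shadow tomography [7]. Their algorithm uses a nearly linear number of quantum operations, but needs a classical description of the circuit and exponential classical time.

The closest work to our algorithm is Li's polynomial-time shadow tomography [8]. It couples pointer qubits to the data, protects the data with a learned field, and has a version with small memory. We also use pointers and a protecting field. Applying the algorithm of [8] to short blocks would give an exponent below $2$ that depends on the degree of its running time. To reach $3/2$, the number of operations must be nearly linear in the block length.

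Other methods reuse a state by repairing it. They either need a gapped parent Hamiltonian [9, 11], or lose a little quality at each repair [10]. We prevent such losses from accumulating by using exact detailed balance [12, 13]. Detailed balance has been used to measure thermal states [14]. Here the state is arbitrary, and a Gibbs operator serves only as an upper bound on it. We also use learning from a random sample of observables [15] and boosting [16].

The lower bound draws on traitor tracing and fingerprinting in differential privacy [17], the relation between privacy and gentle measurement [18], and compressed oracles [19]. Its main new step is a Gaussian inequality, Lemma 10, which allows an unlimited classical record.

Section II fixes the notation. Section III states the results and explains the ideas, and the appendices contain the proofs.

## II. Background

### A. Notation and cost model

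We write $U(s,t)$ for the propagator of Eq. (1) from time $s$ to time $t$, at the current value of $\theta$. As in [1], both directions are available. Applying $U(s,t)$ to one copy costs *evolution time* $|t-s|$, and costs are summed over copies. Our algorithm needs no description of $U$ and no controlled version of it.

The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We use $\delta<1$ for the accuracy and $\varepsilon$ for the failure probability. The notation $\widetilde O$ hides powers of logarithms of all parameters, including $T$ and $1/\varepsilon$.

### B. Three known results

**(F1) Matrix concentration** [22]. If $Y$ is a sum of $m$ martingale differences, each a $D\times D$ matrix of norm at most $1$, then $\Pr[\|Y\|\ge t]\le 2De^{-t^2/8m}$. If $Y_i$ are independent, centred, Hermitian $D\times D$ matrices of norm at most $1$, and $\|\sum_i\mathbb EY_i^2\|\le s$, then $\Pr[\lambda_{\max}(\sum_iY_i)\ge\eta s]\le De^{-\eta^2s/3}$ for $0<\eta\le1$.

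**(F2) Simulation** [23, 24]. Given a block-encoding of a Hermitian $V$ with normalisation $1$, controlled $e^{\pm iV}$ can be implemented to error $\epsilon$ with $O(\log(1/\epsilon))$ calls. Given block-encodings of a Hamiltonian and one jump operator, with normalisations at most $\lambda$, their Lindblad evolution for unit time can be implemented to diamond-norm error $\epsilon$ with $\mathrm{poly}(\lambda,\log(1/\epsilon))$ calls. Calls may be controlled or inverted. The additional gates and qubits are polynomial in the number of calls and the number of encoding ancillas.

**(F3) Reverse hypercontractivity** [25]. Let $y\sim\mathcal N(b,\frac12\mathbf 1)$ and $z\sim\mathcal N(0,\frac12\mathbf 1)$ be independent vectors. For bounded measurable $F>0$,

$$
\mathbb E_y\ln\mathbb E_zF(y+z)\ \ge\ 2\ln\mathbb E\sqrt{F(y+z)}.
$$

This is Borell's inequality with exponents $\frac12$ and $0$, and squared correlation $\frac12$.

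## III. Gradient estimation for QNODEs with bounded memory

### A. From the adjoint equation to trajectory readout

Let $\mathcal L_\theta=\operatorname{tr}(O\rho(T))$. We take $O$ and the $H_k$ to be Hermitian unitaries, such as Pauli strings, available as controlled gates. The adjoint formula of [1] reads

$$
\frac{\partial\mathcal L_\theta}{\partial\theta_p}=\sum_k\int_0^T\frac{\partial f_k(s,\theta)}{\partial\theta_p}\,g_k(s)\,ds,\qquad g_k(s)=i\operatorname{tr}\big([H_k,O(s)]\rho(s)\big), \tag{2}
$$

where $O(s)=U(s,T)^\dagger OU(s,T)$. We call $(g_k)$ the *time-resolved gradient*. It determines the gradient for every parameterisation of the controls.

**Lemma 1.** Let $\varrho(T)$ be obtained by applying controlled-$O$ to $|+\rangle\langle+|\otimes\rho(T)$, and let $\varrho(s)$ be its evolution under $\mathbf 1\otimes U(T,s)$. Then $g_k(s)=-2\operatorname{tr}((\sigma_y\otimes H_k)\varrho(s))$.

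*Proof.* The off-diagonal blocks of $\varrho(s)$ are $\varrho_{10}=\frac12O(s)\rho(s)$ and its adjoint. The trace is therefore $-\frac i2\operatorname{tr}([H_k,O(s)]\rho(s))$. ∎

The losses in [1] whose derivative is proportional to a state can be treated in the same way. The controlled swap used there commutes with $\mathbf 1\otimes U\otimes U$, so the states measured there also lie on a single trajectory. Both cases lead to the following problem.

**Definition 2 (Trajectory readout).** Let $\varrho(t)$, $0\le t\le T$, be a unitary trajectory on $n$ qubits, of which a fresh copy at any time can be prepared in evolution time $O(T)$. Given times $t_1\le\dots\le t_M$ and controlled Hermitian unitaries $A_1,\dots,A_M$, estimate all the numbers $b_j=\operatorname{tr}(A_j\varrho(t_j))$ within $\delta$, with probability at least $1-\varepsilon$.

### B. Quantum gradient algorithm

**Theorem 3 (Readout with depth-independent memory).**

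(i) Trajectory readout can be performed with $\widetilde O(n\delta^{-2})$ qubits and evolution time

$$
\widetilde O\big(n\,\delta^{-4}\sqrt M\,T\big).
$$

The algorithm uses $\widetilde O(n\delta^{-4}\sqrt M)$ fresh copies, and $\widetilde O(n^2\delta^{-6}M)$ controlled observables, other gates and classical operations.

(ii) With $m$ additional qubits, $1\le m\le M^{2/3}$, evolution time $\widetilde O(n^{3/2}\delta^{-5}\sqrt M\,T/m^{1/4})$ suffices.

*Proof.* See Appendix A. ∎

For part (i), we divide the observables into $\sqrt M$ blocks of consecutive times, and treat each block in three steps.

1. We estimate a small random sample of its observables on fresh copies. The answers define a penalty Hamiltonian $V$. With high probability, *every* state of low penalty predicts most observables in the block correctly. Applying $V$ requires only a sweep across this block and back.
2. We read the entire block from one small batch of copies. Each reading is a channel that fixes $e^{-\beta V}$. An operator inequality $\sigma\preceq Ce^{-\beta V}$ for the batch state therefore persists through any number of readings. The batch may move far from its initial state, but its penalty stays low. No Gibbs state is prepared, and no mixing time enters.
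3. We reweight the sample and repeat logarithmically many times. A majority vote is then correct for every observable.

There are $\widetilde O(\sqrt M)$ fresh preparations in total, and $\widetilde O(\sqrt M)$ sweeps across each block.

**Corollary 4 (Quantum adjoint method).** Suppose that $\|[H(t,\theta),H_k]\|\le\Lambda$ for all $t$ and $k$, with $\Lambda,T\ge1$. With probability $1-\varepsilon$, one can find $\hat g_k$ with $\sup_{k,s}|\hat g_k(s)-g_k(s)|\le\delta$, using $\widetilde O(n\delta^{-2})$ qubits and evolution time

$$
\widetilde O\big(n\sqrt{K\Lambda}\,\delta^{-9/2}\,T^{3/2}\big).
$$

*Proof.* By Lemma 1, each $g_k$ is $2\Lambda$-Lipschitz. Apply Theorem 3(i), with accuracy $\delta/4$, on a grid of spacing $\delta/(4\Lambda)$. ∎

Lemma 1 also applies to a circuit of $O(M)$ gates that contains $M$ Pauli rotations. Its full gradient then costs $\widetilde O(n\delta^{-4}M^{3/2}+n^2\delta^{-6}M)$ operations, with the same memory.

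**Corollary 5 (Shadow tomography in nearly linear time).** The expectations of $M$ Hermitian unitaries in an unknown $n$-qubit state can be estimated within $\delta$ from $\widetilde O(n\delta^{-4})$ copies, using $\widetilde O(n\delta^{-2})$ qubits and $\widetilde O(n^2\delta^{-6}M)$ operations. A controlled observable counts as one operation.

*Proof.* See Appendix A.4. ∎

The algorithm of [8] needs fewer copies. The gain here is the running time, whose dependence on $M$ is optimal up to logarithms.

### C. Lower bound on the cost

Consider a drift that equals an unknown operator $H^{(p)}$ on the $p$-th unit interval. We allow much stronger access than Theorem 3 uses.

**Definition 6 (Protocol with $S$ qubits).** The memory consists of $S$ qubits, including an address register and a system register. A protocol alternates between two operations:

- an arbitrary instrument with finitely many outcomes, chosen as a function of all earlier outcomes;
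- evolution for a fixed, arbitrarily short time under
$$
\mathsf H=\sum_{p=1}^T\ \sum_{\varsigma\in\{0,\pm1\}}\varsigma\,|p,\varsigma\rangle\langle p,\varsigma|\otimes H^{(p)}.
$$

The output is a function of the outcomes, and the cost $\tau$ is the total evolution time.

This includes backward and controlled evolution, superpositions of time intervals, and joint measurements of as many copies as fit in memory. Evolution at other values of $\theta$ follows by interleaving the known control terms. Calls to black-box gates $e^{\pm iH^{(p)}}$ are a special case.

**Theorem 7 (Time–memory lower bound).** Let $T$ be a sufficiently large integer and let $S\le T^{1/3}$. There is a family of QNODEs on $O(\log T)$ qubits, with $\|H^{(p)}\|\le\pi/2$, a known initial state, a Pauli loss, and one Pauli control with $f_1(t,\theta)=\theta_p$ on the $p$-th interval, for which the following holds. Suppose that a protocol with $S$ qubits outputs, on each member of the family and with probability at least $2/3$, a vector $\hat g$ such that

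$$
T^{-1/2}\,\big\|\hat g-\nabla\mathcal L_\theta|_{\theta=0}\big\|\le\tfrac1{100}.
$$

Then

$$
\tau=\Omega\!\left(\frac{T^{3/2}}{\sqrt S\,\log T}\right).
$$

*Proof.* See Appendix B. ∎

In particular, the bound holds for $L_\infty$ error $1/100$. On this family Corollary 4 applies with $K=1$ and $\Lambda=\pi$. With polylogarithmic memory, the two bounds agree up to logarithmic factors.

In the hard instances, the state passes through $L$ stages, each of length about $B=T/L$. At each stage it is a superposition of many *carriers*, and each carrier unlocks a noisy copy of that stage's $B$ derivatives. A protocol can learn them by measuring a carrier. This destroys the state, which costs time of order $T$ to replace.

Alternatively, the protocol can use carriers gently and return them to the superposition, at a cost of about $B$ each time. We show that with $S$ qubits it then needs about $B/S$ returns per stage. Hence $\tau\gtrsim\min\{LT,\ LB^2/S\}$, and we take $B\approx\sqrt{ST}$.

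## IV. Summary and Outlook

The quantum adjoint method can keep its depth-independent memory while running polynomially faster than the circuit of [1]. At that memory, its optimal cost for black-box dynamics is $\widetilde\Theta(T^{3/2})$. The classical combination of linear time and depth-independent memory is therefore unattainable in general.

Several questions remain. For growing $S$, our bounds leave a gap between $S^{-1/4}$ and $S^{-1/2}$. We have not optimised the powers of $n$ and $1/\delta$, so the algorithm is aimed at deep models on fault-tolerant devices. The lower bound uses non-local black-box drifts, and does not exclude faster methods for known, structured Hamiltonians. Finally, the algorithm reverses the evolution many times, and we do not know whether this is necessary.

## Appendix A: Proofs for Section III B

Symbols introduced in either appendix are local to it.

### A.1. General setup

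Divide the indices into consecutive blocks of size $B$, repeating the last index if necessary. Fix a block and relabel its indices as $[B]$.

It suffices to solve the following *gap problem* with probability $2/3$. Given thresholds $\vartheta_j$ and a margin $\Delta\in[\delta/6,1]$, output bits such that $x_j=1$ whenever $b_j\ge\vartheta_j+\Delta$, and $x_j=0$ whenever $b_j\le\vartheta_j-\Delta$.

Indeed, majority voting amplifies the success probability. Suppose that each $b_j$ is known to lie in an interval of length $6\Delta$. Taking the midpoints as thresholds reduces the length to $4\Delta$, as in [8, 26]. After $O(\log(2/\delta))$ such steps, the length is at most $\delta$.

With $c>0$ a small absolute constant, set

$$
R=\lceil9\ln 2B\rceil,\quad \eta=\frac c{R^2},\quad \kappa=\Big(\frac\eta B\Big)^3,\quad h=\frac\Delta{2R+2},\quad \ell=\Big\lceil\frac2{h^2}\ln\frac2\kappa\Big\rceil,
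$$

$$
\nu=n\ell,\quad D=2^\nu,\quad s=\Big\lceil\frac3{\eta^2}\ln\frac D\eta\Big\rceil,\quad \beta=\frac1\eta\ln\frac D\eta .
$$

Then $\ell=\widetilde O(\delta^{-2})$ and $s,\beta=\widetilde O(\nu)$. Since $D\ge1/\kappa$, we also have $De^{-\beta}\ln\beta\le\kappa$.

A *batch* consists of $\ell$ copies at the first time $t_*$ of the block. A fresh batch is in the state $\Omega=\varrho(t_*)^{\otimes\ell}$. Let $\bar A_j$ be the average of $U(t_*,t_j)^\dagger A_jU(t_*,t_j)$ over the copies. By Hoeffding's inequality, measuring $\bar A_j$ on $\Omega$ gives an outcome at distance less than $h$ from $b_j$, except with probability $\kappa$.

At time $t_j$, the value of $\bar A_j$ can be computed into ancillas, used as a control, and uncomputed, with $\widetilde O(\ell)$ gates. We call this a *test*. A *sweep* is a sequence of tests in increasing or decreasing order of $j$. It needs one journey across the block and back, so it costs at most $2\ell$ times the duration of the block. To control a sweep, it suffices to control its tests.

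A *claim* is a pair $a=(j,y)$ with $y\in\{0,1\}$. Its margin is $(2y-1)(b_j-\vartheta_j)$. Let $C_q$ be the set of claims with margin at least $2h(q+1)$. Then $C_0\supseteq\dots\supseteq C_R$ and $|C_0|\le B$, and the output must agree with every claim in $C_R$. Define the projectors

$$
P_j=\mathbb 1[\bar A_j>\vartheta_j],\qquad E_a=|P_j-y|.
$$

For $a\in C_0$, we have $\operatorname{tr}(E_a\Omega)\le\kappa$.

### A.2. Readings that preserve a Gibbs operator

The generator in the next lemma is of the type introduced in [12, 13].

**Lemma 8.** Let $0\preceq V\preceq\mathbf 1$ act on the batch, and let $\mathcal R$ be a Hermitian unitary on the batch and some ancillas. There is a channel $\mathcal E$ with the following properties.

(i) It fixes $e^{-\beta V}\otimes\mathbf 1$.

(ii) If $\|[\mathcal R,e^{iV}]\|\le\epsilon\le1/\beta$, then $\mathcal E$ is within $O(\epsilon\beta\ln\beta+\kappa)$, in diamond norm, of the channel that applies $\mathcal R$ with probability $(1-e^{-2})/2$ and otherwise does nothing.

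(iii) It can be implemented to error $O(\kappa)$ with $\widetilde O(1)$ uses of controlled $\mathcal R$, $\widetilde O(\beta)$ uses of controlled $e^{\pm iV}$ and other gates, and $\widetilde O(1)$ further qubits.

If $\mathcal R$ is block diagonal with respect to a decomposition of the ancilla space, so are the operators generating $\mathcal E$. Property (ii) then applies on any sum of blocks.

*Proof.* Write $V=\sum_\lambda\lambda\Pi_\lambda$. For a function $F$, put $F[X]=\sum_{\lambda,\lambda'}F(\lambda-\lambda')\Pi_\lambda X\Pi_{\lambda'}$. Define

$$
F_1(\omega)=e^{-\beta\omega/4-\beta^2\omega^2},\quad F_2(\omega)=\tanh\frac{\beta\omega}4,\quad L=F_1[\mathcal R],\quad H_c=\frac i2F_2[L^\dagger L].
$$

Let $\mathcal E=e^{\mathcal D}$, where $\mathcal D(X)=-i[H_c,X]+LXL^\dagger-\frac12\{L^\dagger L,X\}$. The assertion about blocks is immediate.

*Part (i).* Put $\gamma=e^{-\beta V}\otimes\mathbf 1$. The operator $L\gamma^{1/2}$ is Hermitian, so $L\gamma L^\dagger=\gamma^{1/2}L^\dagger L\gamma^{1/2}$. With $u=e^{-\beta\lambda/2}$ and $v=e^{-\beta\lambda'/2}$, the $(\lambda,\lambda')$ block of $\mathcal D(\gamma)$ equals that of $L^\dagger L$ multiplied by

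$$
\frac12\,\frac{v-u}{v+u}\,(v^2-u^2)+uv-\frac{u^2+v^2}2=0 .
$$

*Part (iii).* For $|\omega|\le1$, Poisson summation gives

$$
F_1(\omega)=\sum_{t\in\mathbb Z}\frac{e^{(\beta/4+it)^2/4\beta^2}}{2\sqrt\pi\,\beta}\,e^{i\omega t}+O(e^{-\beta}),\qquad
F_2(\omega)=\sum_{t=1,3,5,\dots}\frac{8\sin\omega t}{\beta\sinh(2\pi t/\beta)}+O(e^{-\beta}).
$$

The second formula uses $\int_0^\infty\sin(\omega t)/\sinh(2\pi t/\beta)\,dt=\frac\beta4F_2(\omega)$. A uniform error $\epsilon'$ in $F$ changes $F[X]$ by at most $D\epsilon'\|X\|$.

Thus, up to error $O(De^{-\beta})\|X\|$, both filters are linear combinations of the operators $e^{iVt}Xe^{-iVt}$. Their coefficients have $\ell_1$ norms $O(1)$ and $O(\ln\beta)$, and decay exponentially on the scale $\beta$. Truncation at $|t|=\widetilde O(\beta)$ gives block-encodings of $L$ and $H_c$ with error $O(\kappa)$. Now apply (F2).

*Part (ii).* We have $F_1(0)=1$ and $\|e^{iVt}\mathcal Re^{-iVt}-\mathcal R\|\le|t|\epsilon$ for integer $t$. Hence $\|L-\mathcal R\|$ and $\|L^\dagger L-\mathbf 1\|$ are $O(\beta\epsilon+De^{-\beta})$. Since $F_2[\mathbf 1]=0$, we obtain $\|H_c\|=O(\epsilon\beta\ln\beta+\kappa)$.

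So $\mathcal D$ is within the stated error of $X\mapsto\mathcal RX\mathcal R-X$. In unit time, this generator applies $\mathcal R$ a Poisson number of times, with mean $1$. That number is odd with probability $(1-e^{-2})/2$. ∎

**Lemma 9 (Reading a block from one batch).** Let $V=\sum_av_aE_a$ be a given sum over at most $2s$ claims of $C_0$, with $v_a\ge0$ and $\sum_av_a\le1$. Let $1\le m\le B$. Using one fresh batch, $m+\widetilde O(\ell)$ further qubits, and

$$
\widetilde O\big(\nu B\min\{1,\sqrt{\nu/m}\}\big)
$$

sweeps, one can output $x\in\{0,1\}^B$ with the following property. There is a state $\sigma$ with $\operatorname{tr}(V\sigma)=O(\eta)$ such that, for every claim $a=(j,y)$,

$$
\Pr[x_j\ne y]\le O(\ln\tfrac1\eta)\,\big(\operatorname{tr}(E_a\sigma)+\eta\big). \tag{A1}
$$

Each sweep contains $O(s+m)$ tests.

*Proof.* **Step 1: one pulse.** Draw $j_1,\dots,j_m$ independently and uniformly from $[B]$. Prepare $m$ pointer qubits in $|0\rangle$, and let $X_p$ be the Pauli $X$ operator of pointer $p$. For an integer $r$, put

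$$
\alpha=\frac\pi{2r},\qquad F=\prod_pe^{-i\alpha X_pP_{j_p}},\qquad W=Fe^{-iV}.
$$

The product is ordered by $j_p$, with ties broken by $p$, so $F$ takes one sweep. A block-encoding of $V$ also takes one sweep. By (F2), $W$ takes $\widetilde O(1)$ sweeps.

The eigenvalues $\xi_p=\pm1$ of the $X_p$ are uniformly distributed and are conserved. Call $\xi$ *good* if every initial partial product of $F(\xi)$ is within $\epsilon=\eta/(\beta\ln\beta)$ of $\mathbf 1$. A partial product is always within $m\alpha$ of $\mathbf 1$. Moreover,

$$
e^{-i\alpha\xi_pP}-\mathbf 1=(\cos\alpha-1)P-i\xi_p\sin\alpha\,P .
$$

On telescoping, the terms containing $\sin\alpha$ form a matrix martingale. By (F1) and a union bound, all partial products are within

$$
\tfrac12m\alpha^2+\alpha\sqrt{8m\ln(2Dm/\eta^2)}
$$

of $\mathbf 1$, except for a fraction $\eta^2$ of the signs. We can therefore choose $r=\widetilde O(\beta\min\{m,\sqrt{m\nu}\})$ so that $\alpha\le\epsilon$ and, for every choice of indices, at most a fraction $\eta^2$ of the signs are not good.

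Add a flag qubit in a uniformly random basis state. Apply Lemma 8 with

$$
\mathcal R=W^r\otimes|1\rangle\langle0|+W^{-r}\otimes|0\rangle\langle1|,
$$

and measure the flag and the pointers. *Accept* the pulse if the flag went from $0$ to $1$. In that case, pointer $p$ is a reading of index $j_p$.

Since $W^r$ commutes with $W$, we have $\|[\mathcal R,e^{iV}]\|\le2\epsilon$ on the good signs. By Lemma 8(ii), the accepting operation is within $O(\eta)$ of applying $W^r$ with probability $(1-e^{-2})/4$. For every batch state and every choice of indices, acceptance thus has probability at least $1/5$.

Run $\lceil10(B/m)\ln(1/\eta)\rceil$ pulses on the same batch, with new indices each time. Let $x_j$ be the first reading of $j$, or $0$ if there is none. A pulse contains $j$ with probability at least $m/2B$, so $j$ remains unread with probability at most $\eta$. The resource bounds follow. The implementation errors sum to $O(\eta)$, so we may analyse the exact channels.

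**Step 2: the penalty does not drift.** Average one pulse over its random choices and outcomes, to obtain a channel on the batch. Since the $X_p$ are conserved, this channel is unchanged if the pointers start maximally mixed. By Lemma 8(i), it fixes $e^{-\beta V}$.

Let $\Pi=\mathbb 1[V\le\eta]$. As $\operatorname{tr}(V\Omega)\le\kappa\le\eta^3$, the state $\Omega$ is within trace distance $\eta$ of a state

$$
\Omega'\preceq\Pi\preceq e^{\beta\eta}e^{-\beta V}.
$$

Every iterate of $\Omega'$ is bounded by the last operator. Its weight on $V>2\eta$ is therefore at most $De^{-\beta\eta}=\eta$. Hence the averaged batch state before each pulse has $\langle V\rangle\le4\eta$.

**Step 3: accuracy.** Fix a pulse, a pointer $p$, and the indices other than $j_p$. Let $\Phi$ purify the averaged batch state together with the fresh pointers. For a claim $a=(j_p,y)$, obtain $W'$ from $W$ by replacing the factor of pointer $p$ with $e^{-i\alpha yX_p}$. Under $W'^r$, this pointer ends in $|y\rangle$.

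Let $\sigma'$ be the batch state of $e^{-iV}W'^t\Phi$, averaged over $0\le t<r$. It depends on neither $j_p$ nor $y$. Along this trajectory, the weight of the signs that are not good stays at most $\eta^2$. Each partial product of pointer gates therefore moves the vector by $O(\eta)$.

The expectation of $W'$ is conserved along the trajectory. Taking imaginary parts shows that $\langle\sin V\rangle$ changes by $O(\eta)$. Since $V/2\preceq\sin V\preceq V$, Step 2 gives $\operatorname{tr}(V\sigma')=O(\eta)$.

For every vector $v$, we have $\|(e^{-i\alpha X_pP_{j_p}}-e^{-i\alpha yX_p})v\|\le\alpha\|E_av\|$. Telescoping along the modified trajectory gives

$$
\|W^r\Phi-W'^r\Phi\|\le\alpha\sum_{t<r}\big(\|E_ae^{-iV}W'^t\Phi\|+O(\eta)\big)\le\frac\pi2\sqrt{\operatorname{tr}(E_a\sigma')}+O(\eta).
$$

Given $j_p=j$, the probability of an accepted reading different from $y$ is thus $O(\operatorname{tr}(E_a\sigma')+\eta)$. Multiply by $\Pr[j_p=j]=1/B$ and sum over the $O(B\ln\frac1\eta)$ pairs of a pulse and a pointer. This proves (A1), with $\sigma$ the average of the states $\sigma'$. ∎

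### A.3. From most claims to all claims

We produce strings $x^{(1)},\dots,x^{(R)}$ and output their coordinatewise majority. For $a=(j,y)$, define

$$
w_q(a)=2^{\#\{q'\le q\,:\,x_j^{(q')}\ne y\}}.
$$

These weights are known to the algorithm, although the sets $C_q$ are not. We maintain the invariant

$$
\sum_{a\in C_q}w_q(a)\le Z_q:=B(5/4)^q. \tag{A2}
$$

It holds for $q=0$. Since $Z_R<2^{R/2}$, its validity for $q=R$ implies that the majority agrees with every claim in $C_R$. Suppose that it holds for $q-1$.

*Sampling.* Put $p_a=sw_{q-1}(a)/Z_{q-1}$. Draw independent integers $N_a\in\{\lfloor p_a\rfloor,\lceil p_a\rceil\}$ with mean $p_a$. Then $\operatorname{Var}N_a\le p_a$. By (F1), except with probability $2\eta$,

$$
\sum_{a\in C_{q-1}}N_a\le2s,\qquad\sum_{a\in C_q}(p_a-N_a)E_a\preceq\eta s\,\mathbf 1. \tag{A3}
$$

*Screening.* Let $\mathcal P=\{a:N_a\ge1\}$. To test $a=(j,y)$, measure whether $(2y-1)(\bar A_j-\vartheta_j)\ge(2q+1)h$. On a fresh batch, this accepts a member of $C_q$, and rejects a non-member of $C_{q-1}$, except with probability $\kappa$.

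Assign the members of $\mathcal P$ independently and uniformly to $20s$ fresh batches, and test them in one sweep per batch. By (A3), with probability at least $0.9$, a given claim shares its batch with no other member of $C_{q-1}$. In that case, the branch in which all earlier tests reject is within $2B\sqrt\kappa$ of the purified fresh state.

Each claim in $C_q$, or outside $C_{q-1}$, is thus classified correctly with probability at least $0.8$. Take a majority over $O(\log(B/\eta))$ repetitions. Except with probability $\eta$, the accepted set $\mathcal S$ satisfies

$$
\mathcal P\cap C_q\subseteq\mathcal S\subseteq\mathcal P\cap C_{q-1}.
$$

*Reading.* Put $V=\frac1{2s}\sum_{a\in\mathcal S}N_aE_a$, and abort with an arbitrary output if the coefficients sum to more than $1$. Obtain $x^{(q)}$ from Lemma 9. On the events above, the lemma applies, and

$$
\sum_{a\in C_q}\frac{w_{q-1}(a)}{Z_{q-1}}E_a\preceq2V+\eta\,\mathbf 1 .
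$$

By (A1), the expected weight of the claims in $C_q$ that $x^{(q)}$ contradicts is $O(\eta\ln\frac1\eta)Z_{q-1}$. By Markov's inequality, this weight exceeds $Z_{q-1}/4$ with probability $O(\eta\ln\frac1\eta)$. Otherwise, (A2) holds for $q$.

The total failure probability is $O(R\eta\ln\frac1\eta)=O(\sqrt c)$, which is below $1/3$ for small $c$.

### A.4. Proof of Theorem 3 and Corollary 5

Each block uses $\widetilde O(\nu)$ fresh batches, at a cost of $O(\ell T)$ each. The durations of the blocks sum to at most $T$. The total evolution time is therefore

$$
\widetilde O\Big(\ell\nu T\Big[\frac MB+B\min\{1,\sqrt{\nu/m}\}\Big]\Big).
$$

Only one batch is stored at a time, so the memory is $m+\widetilde O(\nu)$.

For part (i), take $m=1$ and $B=\lceil\sqrt M\rceil$. Reading takes $\widetilde O(\nu M)$ sweeps in total, each with $\widetilde O(\nu)$ tests, and screening takes $\widetilde O(M)$ tests. This gives $\widetilde O(\nu^2\ell M)$ operations.

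For part (ii), take $B=\lceil\sqrt M\,m^{1/4}\rceil$, which is at least $m$. For Corollary 5, there is no evolution, and we take $m=1$ and $B=M$. ∎

## Appendix B: Proofs for Section III C

### B.1. A Gaussian inequality

For $b\in\mathbb R^B$, let $\mathbb E_{c|b}$ denote expectation over finitely many independent vectors $c_v\sim\mathcal N(b,\mathbf 1)$.

A *chain of length $I$ and width $k$* assigns to each variable $c_v$ an interval in $[I]$, such that each $i\in[I]$ lies in at most $k$ intervals. A *chain function* is a product $G=g_1\cdots g_I$. Here each $g_i$ is measurable, takes values in $[0,1]$, and depends only on the variables whose intervals contain $i$.

**Lemma 10.** Fix a chain and put $d=k(1+\lfloor\log_2I\rfloor)$. Let $G_o$ be finitely many chain functions with $\sum_oG_o\le1$ pointwise, and let $x_o\in[-1,1]^B$. For $b\sim\mathcal N(0,\mathbf 1)$,

$$
\mathbb E_b\sum_o\mathbb 1\big[\langle x_o,b\rangle\ge B/4\big]\,\big(\mathbb E_{c|b}\sqrt{G_o}\big)^2\le e^{-B/(96d)}.
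$$

*Proof.* **Step 1: colouring.** Give distinct colours, from a palette of size $k$, to the variables whose intervals contain the middle index. Every other interval lies entirely on one side of that index. Recurse on the two sides, using the *same* new palettes for both. This uses at most $d$ colours.

Let $y_1,\dots,y_d\sim\mathcal N(b,\frac12\mathbf 1)$ and $z_v\sim\mathcal N(0,\frac12\mathbf 1)$ be independent. For a chain function $G$, let $Z(y)$ be its expectation over $z$ at $c_v=y_{\mathrm{colour}(v)}+z_v$. The function $Z$ does not depend on $b$. If all factors are bounded away from zero, we claim that

$$
\mathbb E_{y|b}\ln Z(y)\ge2\ln\mathbb E_{c|b}\sqrt G. \tag{B1}
$$

Use induction on the length, the empty chain being trivial. Let $c^0$ be the middle variables, $y^0$ the vectors of their colours, and $y'$ the vectors of the later palettes. Given $c^0$, we have $G=g(c^0)G_-G_+$, where $G_\pm$ are chain functions in disjoint sets of variables. Hence

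$$
Z(y)=\mathbb E_{c^0|y^0}\big[g(c^0)\,Z_-(c^0,y')\,Z_+(c^0,y')\big].
$$

The functional $f\mapsto\ln\mathbb Ee^f$ is convex. Jensen's inequality and the induction hypothesis give

$$
\mathbb E_{y'}\ln Z\ge\ln\mathbb E_{c^0|y^0}\Big[g\,e^{\mathbb E_{y'}\ln Z_-+\mathbb E_{y'}\ln Z_+}\Big]\ge\ln\mathbb E_{c^0|y^0}F(c^0),
$$

where $F(c^0)=(\mathbb E_{c|b}[\sqrt G\mid c^0])^2$. Average over $y^0$ and apply (F3). This proves (B1).

**Step 2: shifting the mean.** The relative entropy between the laws of $y$ with means $b+h$ and $b$ is $d\|h\|^2$. The Gibbs variational inequality therefore gives

$$
\mathbb E_{y|b+h}\ln Z\le d\|h\|^2+\ln\mathbb E_{y|b}Z.
$$

Together with (B1), this yields

$$
\big(\mathbb E_{c|b+h}\sqrt G\big)^2\le e^{d\|h\|^2}\,\mathbb E_{y|b}Z(y). \tag{B2}
$$

This extends to all chain functions, by replacing $g_i$ with $\max\{g_i,\epsilon\}$ and letting $\epsilon\to0$.

For $\lambda>0$, bound the indicator in the lemma by $e^{\lambda\langle x_o,b\rangle-\lambda B/4}$. Complete the square in $b$ and apply (B2) with $h=\lambda x_o$. The sum is at most

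$$
e^{-\lambda B/4+\lambda^2B/2}\sum_o\mathbb E_b\big(\mathbb E_{c|b+\lambda x_o}\sqrt{G_o}\big)^2\le e^{-\lambda B/4+\lambda^2B(d+1/2)},
$$

because $\sum_oZ_o\le1$. Taking $\lambda=1/(8d+4)$ gives $e^{-B/(64d+32)}\le e^{-B/(96d)}$. ∎

### B.2. The hard instances

For a small absolute constant $c_0>0$, set

$$
w=\Big\lfloor\frac{c_0\sqrt{T/S}}{\ln T}\Big\rfloor,\quad L=4400w,\quad B=\Big\lfloor\frac T{5L}\Big\rfloor,\quad N=T^{20},\quad\epsilon_0=\frac\pi{2B}.
$$

For large $T$, we have $w\ge1$, $LB\ge T/6$ and $\epsilon_0\le1$. Suppose, for a contradiction, that a protocol as in Theorem 7 has $\tau\le wT\le T^2$.

For each *stage* $l\in[L]$, draw an independent vector $b_l\sim\mathcal N(0,\mathbf 1)$ in $\mathbb R^B$. The stage has $N$ *carriers* $u=(l,i)$. Given the $b_l$, each carrier has the following independent data:

- a uniform phase $\phi_u$;
- a uniform key $\kappa_u\in[N]$ and a uniform tag $\mu_u\in[N]$;
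- a row $c_u\sim\mathcal N(b_l,\mathbf 1)$.

The system consists of a flag qubit, a probe qubit, and a register with basis states $\psi_0$ and $|u,\kappa,\mu\rangle$. This takes $O(\log T)$ qubits. Put

$$
e_u=|u,\kappa_u,\mu_u\rangle,\qquad\psi_l=\frac1{\sqrt N}\sum_{u\text{ in stage }l}e^{i\phi_u}e_u,\qquad\Pi_u=|u,\kappa_u\rangle\langle u,\kappa_u|\otimes\mathbf 1_{\rm tag}.
$$

The initial state is $\psi_0\otimes|0\rangle\otimes|+\rangle$. For $l=1,\dots,L$, the drift does two things.

1. *Transport.* It rotates $\psi_{l-1}$ to $\psi_l$ by applying $\frac{i\pi}{2T_l}(|\psi_l\rangle\langle\psi_{l-1}|-|\psi_{l-1}\rangle\langle\psi_l|)$ for time $T_l$. Here $T_1=LB$, and $T_l=B$ for $l>1$.
2. *Writing.* For each $j\in[B]$, it applies $\frac\pi2\sum_u\mathbb 1[c_{u,j}<0]\,\Pi_u\otimes\sigma_x^{\rm flag}$ for unit time, with the sum over stage $l$. It then idles for unit time, and applies the opposite Hamiltonian for unit time.

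The total duration is at most $5LB\le T$, and the drift vanishes afterwards.

Take $H_1=\sigma_z^{\rm flag}\sigma_z^{\rm probe}$ and $O=\sigma_y^{\rm probe}$. At $\theta=0$, Eq. (2) gives $g_1=2\langle\sigma_z^{\rm flag}\rangle$. The derivative for the $j$-th idle interval of stage $l$ is thus $2s_{l,j}$, where

$$
s_{l,j}=\frac1N\sum_{u\text{ in stage }l}\operatorname{sgn}c_{u,j}.
$$

Let $x_l\in[-1,1]^B$ consist of the protocol's estimates of these derivatives, halved and clipped.

By recording more outcomes, we may assume that each outcome has one Kraus operator. Each instrument then acts as an isometry that appends its outcome to a record register. Let $\Psi(t)$ be the resulting state of the record and the memory, viewed as a function of the random instance. All norms and inner products of such functions include the expectation over the instance. A state with no time argument is taken at the end of the protocol.

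### B.3. An oracle that tracks the carriers of one stage

Fix a stage $l$. Sums over $u$ now run over this stage. The query Hamiltonian has the form

$$
\mathsf H=\mathsf H_{\rm rest}+\sum_u\mathsf W_u+\frac1{\sqrt N}\sum_u\big(e^{i\phi_u}A_u+e^{-i\phi_u}A_u^\dagger\big).
$$

Here $\mathsf H_{\rm rest}$ depends only on the other stages. The writing term $\mathsf W_u=\Pi_u\mathsf W_u\Pi_u$ has norm at most $\pi/2$ and depends only on $(\kappa_u,c_u)$. Finally,

$$
A_u=\sum_{p,\varsigma}\varsigma\,|p,\varsigma\rangle\langle p,\varsigma|\otimes|e_u\rangle\langle v_p|,\qquad\|v_p\|\le\epsilon_0.
$$

The vector $v_p$ depends only on the other stages. It vanishes unless interval $p$ belongs to the transport into or out of stage $l$. Let $\Gamma_l$ project onto those addresses.

Let $\mathsf E_u$ integrate out the data of carrier $u$, with $b_l$ and all other variables fixed. Let $\mathcal G$ be the space spanned by functions of the form

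$$
\Big(\prod_{u\in R}e^{i\phi_u}\Big)\,\xi_R,
$$

where $R$ is a set of carriers of stage $l$, and $\xi_R$ depends on this stage's carriers only through $(\kappa_u,\mu_u,c_u)_{u\in R}$. We call the carriers in $R$ *held*.

On $\mathcal G$, the projector $\mathbf 1-\mathsf E_u$ tests whether $u$ is held, and $\mathsf N_l=-i\sum_u\partial_{\phi_u}$ counts the held carriers. Let $P_r$ project onto exactly $r$ held carriers. Define the Hermitian operator on $\mathcal G$

$$
\mathsf H'=\mathsf H_{\rm rest}+\sum_u\mathsf W_u(\mathbf 1-\mathsf E_u)+\mathsf J,\qquad\mathsf J=\sum_u(\mathsf c_u+\mathsf c_u^\dagger),\qquad\mathsf c_u=\frac{e^{i\phi_u}A_u\mathsf E_u}{\sqrt N}.
$$

The operator $\mathsf c_u$ *takes* a carrier that is not held. Its adjoint *returns* a held carrier and averages over its data. The $A_u$ have orthogonal ranges, so $\|\sum_u\mathsf c_u\|\le\epsilon_0$. Let $\Phi(t)$ be the state of the protocol when $\mathsf H'$ replaces $\mathsf H$.

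**Lemma 11.** Uniformly in $t$, we have $\|\Psi(t)-\Phi(t)\|=O(T^{-7})$.

*Proof.* For a unit vector $\Phi\in\mathcal G$, the vector $(\mathsf H-\mathsf H')\Phi$ is the sum of

$$
\sum_u\mathsf W_u\mathsf E_u\Phi,\qquad\frac1{\sqrt N}\sum_ue^{i\phi_u}A_u(\mathbf 1-\mathsf E_u)\Phi,\qquad\frac1{\sqrt N}\sum_u(\mathbf 1-\mathsf E_u)e^{-i\phi_u}A_u^\dagger\Phi .
$$

The terms of the first sum have different labels $u$ in the system register, and $\mathsf E_u\Phi$ is independent of $\kappa_u$. Its squared norm is thus at most $\pi^2/(4N)$. The terms of the second sum also have different labels, so its squared norm is at most $\epsilon_0^2\langle\mathsf N_l\rangle/N$.

Consider the term $u$ of the third sum. As a function of the data of $u$, it has mean zero and only the Fourier modes $0$ and $-1$ in $\phi_u$. Every other term is, in these data, a constant plus a function of mode $1$. So the terms are orthogonal, and the squared norm is at most $N^{-1}\sum_u\|A_u^\dagger\Phi\|^2\le\epsilon_0^2/N$.

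Since $[\mathsf N_l,\mathsf c_u]=\mathsf c_u$, we have $\langle\mathsf N_l\rangle\le2\epsilon_0\tau$ along $\Phi(t)$. Duhamel's principle bounds the total error by $O(\tau(1+\sqrt\tau)/\sqrt N)=O(T^{-7})$. ∎

### B.4. Choosing a stage

Let $\mathsf A_l$ be multiplication by the indicator of the event $\langle x_l,b_l\rangle\ge B/4$.

**Lemma 12.** For large $T$, there is a stage $l$ such that

$$
\|\mathsf A_l\Psi\|\ge0.8,\qquad\|\Psi-P_0\Phi\|\le0.1+o(1),\qquad\int_0^\tau\|\Gamma_l\Phi(t)\|^2dt\le\frac{9wT}L .
$$

*Proof.* We bound the averages over $l$ of three non-negative quantities.

First, let $\nu_l=\|\mathbb 1[\mathsf N_l\ge1]\Psi\|^2$. A common shift of all phases, in all stages, changes only the first transport. Differentiating the evolution gives

$$
\Big\|\sum_l\mathsf N_l\Psi\Big\|\le\frac{\pi\tau}{2LB}\le10w,\qquad\text{and likewise}\qquad\|\mathsf N_l\Psi\|\le\epsilon_0\tau\le T^2 .
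$$

By Lemma 11, $\|\mathbb 1[\mathsf N_l<0]\Psi\|=O(T^{-7})$. The Cauchy–Schwarz inequality then gives $\nu_l\le\langle\Psi,\mathsf N_l\Psi\rangle+O(T^{-5})$. So the average of $\nu_l$ is at most $11w/L=1/400$.

Second, $\sum_l\Gamma_l\preceq2$. The average of $\int\|\Gamma_l\Psi(t)\|^2dt$ is therefore at most $2wT/L$.

Third, let $f_l$ be the probability that the protocol succeeds but $\|x_l-s_l\|^2>B/16$. On success, $\sum_l\|x_l-s_l\|^2\le T/40000$. The average of $f_l$ is thus at most $0.0024$.

By Markov's inequality, for some $l$ all three quantities are at most four times these bounds. With Lemma 11, this gives the last two assertions.

For the first, note that $\mathbb E[s_{l,j}b_{l,j}]=1/\sqrt\pi>0.56$, and that the coordinates are independent. Since $B\to\infty$, with probability $1-o(1)$ we have $\langle s_l,b_l\rangle\ge0.55B$ and $\|b_l\|\le1.1\sqrt B$. If also $\|x_l-s_l\|^2\le B/16$, then $\langle x_l,b_l\rangle\ge B/4$. This has probability at least $2/3-0.0096-o(1)\ge0.64$. ∎

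Fix this stage, and write $\Gamma=\Gamma_l$ and $\mathsf A=\mathsf A_l$. For $\operatorname{Re}\zeta\ge0$, let $\mathsf U_\zeta(\tau,t)$ be the propagator of the protocol from time $t$ to the end, including its instruments, when the generator is $-i\mathsf H'-\zeta\Gamma$. It is a contraction. Let $\Phi_\zeta$ be the corresponding final state.

### B.5. A small memory can return few carriers

**Lemma 13.** For every $r$ and $t$,

$$
\|P_0\,\mathsf U_\zeta(\tau,t)P_r\|\le2^{S/2}\big(\epsilon_0\tau/\sqrt N\big)^r .
$$

*Proof.* Fix $b_l$, the other stages, and the record before time $t$. These label orthogonal sectors that the evolution does not mix. Consider an input with held set $R$, where $|R|=r$, and with memory vector $\xi_R(d_R)$, where $d_u=(\kappa_u,\mu_u,c_u)$.

Apply Duhamel's formula with the perturbation $\sum_{u\in R}(\mathsf c_u+\mathsf c_u^\dagger)$. The unperturbed term is killed by $P_0$. The other term records the first return of a member of $R$. Repeat with the members that remain. Up to a phase, the output becomes

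$$
N^{-r/2}\int_{[t,\tau]^R}\mathbb E_{d_R}\big[C_{\mathbf t}(d_R)\,\xi_R(d_R)\big]\,d\mathbf t .
$$

Here $C_{\mathbf t}(d_R)$ is a product of contractions and the $r$ operators $A_u^\dagger$, placed at the times of first return. The expectations can be postponed to the end because the old data of a carrier never occur after its return. Taking that carrier again introduces a new variable.

In this product, the tag $\mu_u$ occurs only in $A_u^\dagger$. For a vector $v$ independent of that tag,

$$
\mathbb E_{\mu_u}\|A_u^\dagger v\|^2\le\epsilon_0^2\|v\|^2/N.
$$

Apply this successively, starting with the last return, and sum over an orthonormal basis of the memory. This gives $\mathbb E\|C_{\mathbf t}\|_F^2\le2^S(\epsilon_0^2/N)^r$.

By the Cauchy–Schwarz inequality, the output has norm at most $2^{S/2}(\epsilon_0\tau/N)^r\|\xi_R\|$. A second application, over the at most $N^r$ sets $R$, finishes the proof. ∎

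### B.6. Proof of Theorem 7

**Step 1: damping.** Lemma 12 bounds only the average time spent on the transports of this stage. Conversions from such average query weights to worst-case costs are studied in [20]. We need one that preserves the memory bound.

For $\operatorname{Re}\zeta>0$, the difference $e(t)=\Phi(t)-\Phi_\zeta(t)$ satisfies

$$
\frac d{dt}\|e\|^2\le2|\zeta|\,\|\Gamma e\|\,\|\Gamma\Phi\|-2\operatorname{Re}\zeta\,\|\Gamma e\|^2\le\frac{|\zeta|^2}{2\operatorname{Re}\zeta}\|\Gamma\Phi\|^2,
$$

and the instruments preserve its norm. Put

$$
\gamma=\frac L{900wT},\qquad\zeta(\omega)=\gamma(1+i\omega),\qquad\chi(\omega)=\frac3{2\pi}\Big(\frac{\sin\omega}\omega\Big)^4 .
$$

The function $\chi$ is a probability density on $\mathbb R$ with second moment $3/4$. By Lemma 12,

$$
\Big\|\Phi-\int\chi(\omega)\,\Phi_{\zeta(\omega)}\,d\omega\Big\|\le0.1. \tag{B3}
$$

**Step 2: limiting the number of held carriers.** Let $\Theta_\zeta(z)$ be the final state of the damped evolution when $\mathsf J$ is replaced by $zP_{\le S}\mathsf JP_{\le S}$, where $z\in\mathbb C$. At $z=1$, the two generators differ along this trajectory only by transitions to $S+1$ held carriers. Duhamel's principle and Lemma 13 give, uniformly in $\zeta$,

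$$
\|P_0\Phi_\zeta-P_0\Theta_\zeta(1)\|\le2\epsilon_0\tau\cdot2^{S/2}T^{-8(S+1)}=o(1). \tag{B4}
$$

**Step 3: limiting the number of transport events.** Define the entire function

$$
\Theta(z)=\int\chi(\omega)\,\Theta_{\zeta(\omega)}(z)\,d\omega=\sum_{q\ge0}z^q\,\Theta^{(q)} .
$$

We have $\mathsf J=\Gamma\mathsf J\Gamma$ and $\|\mathsf J\|\le2\epsilon_0$. Hence $\|\Theta_\zeta(z)\|\le1$ whenever $\operatorname{Re}\zeta\ge2\epsilon_0|z|$.

Shift the contour to $\operatorname{Im}\omega=-y$, where $y=2\epsilon_0|z|/\gamma$. This is allowed because $\Theta_\zeta(z)$ is analytic in $\zeta$ and bounded in the intervening strip. On the new contour,

$$
|\sin\omega/\omega|\le e^y\min\{1,|\operatorname{Re}\omega|^{-1}\}.
$$

It follows that $\|\Theta(z)\|\le2e^{8\epsilon_0|z|/\gamma}$. Cauchy's estimate on $|z|=2$ now gives

$$
\sum_{q>Q}\|\Theta^{(q)}\|\le0.1,\qquad Q=\lceil24\epsilon_0/\gamma\rceil+5=O(w). \tag{B5}
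$$

Combining Lemma 12 with (B3)–(B5), we find for large $T$ that

$$
\sum_{q\le Q}\|\mathsf AP_0\Theta^{(q)}\|\ge0.4. \tag{B6}
$$

**Step 4: bounding each history.** Expand $P_0\Theta^{(q)}$ by the Dyson series. A *history* specifies $\omega$, the $q$ ordered event times, and an operator $\mathsf c_u$ or $\mathsf c_u^\dagger$ at each of these times. The total measure of the histories is at most $(2NT^2)^q$. A history contributes only if it starts and ends with no held carriers, and never holds more than $S$.

Call the period from the taking of a carrier to its next return a *visit*. As in Lemma 13, each visit $v$ has its own independent key, tag, and row $c_v\sim\mathcal N(b_l,\mathbf 1)$. Fix a history and the data of the other stages. Up to a scalar of modulus at most $1$, the component with complete outcome record $o$ is

$$
\mathbb E_{\kappa,\mu}\,\mathbb E_{c|b_l}\big[K_o(\kappa,\mu,c)\big]\,m_0 .
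$$

Here $m_0$ is the initial memory vector, and $K_o$ is a time-ordered product of Kraus operators and contractions on the $S$-qubit memory. Each factor involves only the data of the visits in progress at that time. No factor depends directly on $b_l$.

Cut the product after every $S$-th event, so that $K_o=K_o^{(I)}\cdots K_o^{(1)}$ with $I\le Q/S+1$. Each segment meets at most $2S$ visits, and each visit meets consecutive segments. For fixed keys and tags,

$$
G_o(c)=\prod_{i=1}^I2^{-S}\,\|K_o^{(i)}\|_F^2
$$

is therefore a chain function of width $2S$, on a chain that does not depend on $o$.

The $i$-th factor does not depend on later outcomes. Its sum over the outcomes in segment $i$, with the earlier outcomes fixed, is at most $1$. Hence $\sum_oG_o\le1$. We also have $\|K_om_0\|\le2^{SI/2}\sqrt{G_o}$.

Apply Jensen's inequality to the keys and tags, and then Lemma 10 with $d=O(S\ln T)$. After $\mathsf A$ is applied, each history has squared norm at most

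$$
2^{Q+S}\,e^{-\Omega(B/(S\ln T))}.
$$

This bound is uniform in the other stages, so it also holds on average over them. The triangle inequality over histories gives

$$
\sum_{q\le Q}\|\mathsf AP_0\Theta^{(q)}\|\le\exp\Big(O(w\ln T+S)-\Omega\Big(\frac B{S\ln T}\Big)\Big), \tag{B7}
$$

with constants independent of $c_0$.

Now $w\ln T\le c_0\sqrt{T/S}$, and $S\le\sqrt{T/S}$ because $S\le T^{1/3}$. On the other hand, $B/(S\ln T)=\Omega(c_0^{-1}\sqrt{T/S})$. For small enough $c_0$, the right-hand side of (B7) tends to zero, which contradicts (B6). Therefore

$$
\tau>wT=\Omega\!\left(\frac{T^{3/2}}{\sqrt S\,\log T}\right).\qquad∎
$$
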